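# TRACKING MONOTONE EVOLUTIONS BY A CONTROLLED SWEEPING PROCESS: THE ASYMPTOTICALLY SHARP DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which dynamics Moreau's sweeping process can produce when the moving convex set is a control acting on all initial states at once. A continuous motion of a compact set in $\mathbb R^n$ is a uniform limit of sweeping flows in $\mathbb R^{2n+1}$ if and only if it never increases distances, and one smoothly controlled half-space suffices. This covers every maximal monotone evolution. Subgradient flows need only dimension $n+1$. Our main result is that the factor two cannot be lowered in general. For $n\ge3$ there is a smooth strongly monotone vector field on $\mathbb R^n$ whose flow on the unit ball is not such a limit, on any time interval and for any convex moving sets, in dimensions up to $\max\{n+1,\,2n-\sqrt{2n}-3\}$. The proof combines a multiscale analysis of collapsing trajectories with Ramsey theory.

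**Key words:** sweeping process, controlled moving sets, monotone operators, relaxation, ensemble control, discrete approximations.

**AMS subject classifications:** 34A60, 47H05, 49J45, 49J53, 93B05, 05D10.

## 1 Introduction

The sweeping process of Moreau [18] describes a point dragged by a moving closed convex set $C(t)\subset\mathbb R^d$ according to the normal cone law

$$\dot z(t)\in-N\big(z(t);C(t)\big)\quad\text{a.e. } t\in[0,T].\tag{1.1}$$

Colombo, Henrion, Hoang and Mordukhovich [10, 11] proposed to treat the set itself as the control. In [11] it is the polyhedron

$$C(t)=\big\{z\in\mathbb R^d\,\big|\,\langle u_i(t),z\rangle\le b_i(t),\ i=1,\dots,m\big\},\qquad\|u_i(t)\|=1.\tag{1.2}$$

Example 4.5 of [11] shows that the normal cone relation may be lost in the limit when the polyhedron collapses to a hyperplane. The later existence and stability theory excludes such a collapse, by linear independence of the active normals in [12] and by a uniform Slater condition in [17]. A controller is free to approach it, however. To know what can be achieved by controlling the moving set, one has to know which dynamics appear in the limit.

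For one initial point the answer is trivial, since the singleton $C(t)=\{\gamma(t)\}$ enforces any absolutely continuous path $\gamma$. We therefore let the same control act on a compact set $K\subset\mathbb R^n$ of initial points, where $\mathbb R^n$ is identified with $\mathbb R^n\times\{0\}\subset\mathbb R^d$. We say that a continuous motion of $K$ within $\mathbb R^n$ is *tracked in* $\mathbb R^d$ if flows of (1.1) approximate it uniformly in time and in the initial point.

A tracked motion must be *contractive*, which means that all mutual distances are nonincreasing. The basic examples are the evolutions $\dot x\in-\mathcal M(x)$ with $\mathcal M$ maximal monotone. Let $d(n)$ be the least dimension in which every contractive motion in $\mathbb R^n$ is tracked. We prove that

$$\max\big\{n+2,\ 2n-\sqrt{2n}-3\big\}\le d(n)\le2n+1\qquad\text{for }n\ge3.\tag{1.3}$$

Thus $d(n)/n\to2$. The upper bound holds for all $n$, with $m=1$ and smooth controls. With $m=2$ and one further dimension, the controls can even be taken arbitrarily close to constants. Flows of convex subdifferentials are tracked already in $\mathbb R^{n+1}$.

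Ensembles driven by a common control were studied for smooth systems by Agrachev and Sarychev [2]. Bressan, Mazzola and Nguyen [6] approximated sweeping processes by another control system. Recently Goujon [15] and Murari, Furuya and Schönlieb [19] proved that compositions of elementary nonexpansive layers are dense among nonexpansive maps. Their results concern the terminal map and put no bound on the ambient dimension. Our upper bound uses Alexander's interpolation [3], together with a convex lifting in the spirit of Fitzpatrick [14].

The lower bound is the main part of the paper. Belk and Connelly [5] and Cheng, Tan and Zheng [9] showed that $2n$ dimensions may be needed to join two configurations in $\mathbb R^n$ by a contractive motion. That obstruction is absent here, because our motions are already contractive in $\mathbb R^n$. Moreover, a flat finite configuration is arbitrarily close to configurations in convex position, where each point can be pushed separately. The controller may also use the auxiliary coordinates at unbounded speeds and on many scales. We find a combinatorial property of the pattern of decreasing distances that survives all these possibilities. Its starting point is the use of Ramsey's theorem for nonnegative kernels by Fawzi [13], Averkov [4] and Saunderson [22]. Their arguments treat a bounded number of summands, whereas our problem requires arbitrarily many.

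Section 2 constructs discrete approximations by projections onto half-spaces, and Section 3 derives the upper bound from them. Section 4 contains the combinatorial tools, and Section 5 proves the lower bound. Section 6 states what remains open. Throughout, $\pi_H$ is the metric projection onto $H$, $\mathbb B$ is the closed unit ball, and $\mathbf 1$ is the vector of ones.

## 2 Discrete Approximations by Half-Spaces

**Definition 2.1 (tracking).** *A* MOTION *of a compact set $K\subset\mathbb R^n$ is a continuous map $\gamma\colon[0,T]\times K\to\mathbb R^n$ with $\gamma(0,x)=x$. It is* CONTRACTIVE *if $\|\gamma(t,x)-\gamma(t,y)\|$ is nonincreasing in $t$ for all $x,y\in K$. It is* TRACKED *in $\mathbb R^d$ if for every $\varepsilon>0$ there are closed convex sets $C(t)\subset\mathbb R^d$ and absolutely continuous solutions $z(\cdot,x)$ of (1.1) such that*

$$z(0,x)=x\quad\text{and}\quad\|z(t,x)-\gamma(t,x)\|\le\varepsilon\quad\text{for all }(t,x)\in[0,T]\times K.$$

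*It is* TRACKED BY A HALF-SPACE *if the sets can be taken in the form (1.2) with $m=1$ and $C^\infty$ controls.*

Passing to cylinders shows that tracking in $\mathbb R^d$ implies tracking in all higher dimensions.

Let $I$ be a finite set. We call an absolutely continuous path $z=(z_i)_{i\in I}$ of configurations in $\mathbb R^d$ *swept* if

$$A_{ij}(t):=\langle\dot z_i(t),z_j(t)-z_i(t)\rangle\ge0\quad\text{a.e., for all }i,j\in I.\tag{2.1}$$

Finitely many solutions of (1.1) always form a swept path. The matrix $D_{ij}:=\frac12\|z_i-z_j\|^2$ satisfies

$$\dot D=-(A+A^\top),\tag{2.2}$$

so every tracked motion is contractive.

A *chain* on $[a,b]$ consists of a mesh $a=t_0<\dots<t_p=b$ and closed half-spaces $H_1,\dots,H_p$. From a configuration $y^0$ it generates $y^l_i:=\pi_{H_l}(y_i^{l-1})$. We call a continuous path $z$ *attainable* if for every $\varepsilon>0$ some chain started at $y^0=z(a)$ has both $y_i^{l-1}$ and $y_i^l$ within $\varepsilon$ of $z_i(t)$, for all $i$, $l$ and $t\in[t_{l-1},t_l]$.

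Projections are nonexpansive, so errors in $y^0$ do not grow. Hence attainable paths are closed under concatenation and uniform limits. They are also invariant under changes of time and fixed isometries.

**Proposition 2.2 (realization of chains by smooth controls).** *Let $d\ge2$, and let $\gamma$ be a contractive motion whose restriction to every finite subset of $K$ is attainable in $\mathbb R^d$. Then $\gamma$ is tracked by a half-space in $\mathbb R^d$.*

**Proof.** Take a chain of accuracy $\varepsilon$ for a finite $\varepsilon$-net of $K$. By nonexpansiveness it has accuracy $3\varepsilon$ on $K$. Write $H_l=\{z\mid\langle u^l,z\rangle\le b^l\}$ with $\|u^l\|=1$. Choose $R$ larger than all $b^l$ and than the norms of all iterates of points of $K$.

On $[t_{l-1},t_l]$, first turn $u$ to $u^l$ while $b=R$, then lower $b$ to $b^l$, and then raise it back to $R$. This can be done with $C^\infty$ functions that are constant near the switching times. Each particle moves only while $b$ is lowered, and it travels along the segment from its current position to its projection onto $H_l$. The error therefore stays within $3\varepsilon$. △

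The next estimate is of a kind familiar from splitting methods; cf. [20].

**Lemma 2.3 (one face at a time).** *Every piecewise $C^1$ swept path is attainable.*

**Proof.** We may assume that $z$ is $C^1$ and $I=\{1,\dots,M\}$. Take a uniform mesh of step $h$. At a node $t$ put

$$H_i:=\{y\mid\langle\dot z_i(t),y-z_i(t)\rangle\ge0\}.$$

If $\dot z_i(t)=0$, take instead any half-space containing the configuration $z(t)$. By (2.1), each $H_i$ contains all the points $z_j(t)$. During $[t-h,t]$ we project successively onto $H_1,\dots,H_M$.

Fix $i$, put $\zeta:=z_i(t)$ and $v:=h\dot z_i(t)$, and let $y^0,\dots,y^M$ be the successive positions of particle $i$. With $\sigma:=\sum_l\|y^l-y^{l-1}\|^2$, the projection inequality gives $\|y^M-\zeta\|^2\le\|y^0-\zeta\|^2-\sigma$. Since $\langle v,y^i-\zeta\rangle\ge0$, we also have

$$-2\langle v,y^0-\zeta\rangle\le2\|v\|\,\|y^i-y^0\|\le M\|v\|^2+\sigma.$$

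Consequently $\|y^M-\zeta\|^2\le\|y^0-(\zeta-v)\|^2+M\|v\|^2$.

Let $\omega$ be a modulus of continuity of $\dot z$. Then $\|\zeta-v-z_i(t-h)\|\le h\omega(h)$. By induction, the error after $j$ steps is at most $jh\omega(h)+ch\sqrt j$, with $c$ independent of $h$. The intermediate iterates are no farther from $\zeta$ than $y^0$ is. Thus all errors tend to zero with $h$. △

The following two lemmas show what one auxiliary coordinate can do.

**Lemma 2.4 (lifting).** *Let $w$ be a $C^1$ path of configurations in $\mathbb R^{d-1}$. Suppose that for each $t$ there is $g\in\mathbb R^I$ with*

$$\langle\dot w_i(t),w_j(t)-w_i(t)\rangle+g_j-g_i>0\quad\text{for all }i\ne j.\tag{2.3}$$

*Then $w$ is attainable in $\mathbb R^d$.*

**Proof.** By compactness and concatenation we may assume that one vector $g$ works for all $t$. Put $c_i:=\sqrt{g_i+M}$ with $M$ large. Then

$$2c_i(c_j-c_i)=g_j-g_i-(c_j-c_i)^2,$$

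and the last term tends to zero as $M\to\infty$. Hence, for a fixed large $M$, the path

$$z_i(t):=\big(w_i(t),\,2c_i\sqrt{t-s}\big),\qquad s\le t\le s+h,$$

is swept. It is $C^1$ in the variable $\sqrt{t-s}$. Follow it by the piecewise linear swept path $\big(w_i(s+h),\min\{2c_i\sqrt h,\eta\}\big)$, where $\eta$ decreases from $2\sqrt h\max_ic_i$ to zero. The combined path joins $w(s)$ to $w(s+h)$, stays within $O(\sqrt h)$ of both, and is attainable by Lemma 2.3. Concatenate these paths and let $h\downarrow0$. △

**Lemma 2.5 (rolling).** *Let a path $w$ of configurations in $\mathbb R^{d-1}$ be attainable in $\mathbb R^d$, and let $R(\cdot)$ be a continuous path in $SO(d-1)$. Then $R(t)w(t)$ is attainable in $\mathbb R^d$.*

**Proof.** Suppose first that $w$ is constant. Let $e$ be the last basis vector and $\mathfrak p:=\{pe^\top-ep^\top\mid p\in\mathbb R^{d-1}\}$. If $U$ is a piecewise smooth path in $SO(d)$ with $U^{-1}\dot U\in\mathfrak p$, then $\dot Uw_i$ is a multiple of $Ue$. It is thus orthogonal to $U(w_j-w_i)$, and $Uw$ is swept.

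We have $\mathfrak p+[\mathfrak p,\mathfrak p]=\mathfrak{so}(d)$. By the Chow–Rashevskii theorem [1], any two points of a connected open subset of $SO(d)$ are joined within that subset by such a path $U$. Hence $R$ is a uniform limit of these paths, and $Rw$ is attainable.

In general, take a fine mesh and concatenate the paths $R(t_{l-1})w(t)$ and $R(t)w(t_l)$, $t\in[t_{l-1},t_l]$. △

## 3 Tracking of Monotone Evolutions

We can now identify all limiting motions when the ambient dimension is large enough.

**Theorem 3.1 (limits of controlled sweeping flows).** *Let $d\ge2n+1$. For a motion $\gamma$ of a compact set $K\subset\mathbb R^n$, the following are equivalent:*

*(i) $\gamma$ is contractive;*

*(ii) $\gamma$ is tracked in $\mathbb R^d$;*

*(iii) $\gamma$ is tracked by a half-space in $\mathbb R^d$.*

**Proof.** Only (i)⇒(iii) with $d=2n+1$ needs proof. By Proposition 2.2 it suffices to establish attainability for finite $K$. We may replace $\gamma$ by $e^{-\delta t}\gamma$ with $\delta>0$, so that nonzero distances strictly decrease.

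Fix $s<t$, and let $(x_i)$ and $(y_i)$ be the configurations at these two times. Points that coincide at time $s$ remain together, so we discard repetitions. In $\mathbb R^{2n}$ put

$$w_i(\theta):=(\cos\theta\,x_i,\ \sin\theta\,y_i),\qquad g_i:=\tfrac12\sin\theta\cos\theta\,\big(\|x_i\|^2-\|y_i\|^2\big).$$

The left-hand side of (2.3) equals

$$\tfrac12\sin\theta\cos\theta\,\big(\|x_i-x_j\|^2-\|y_i-y_j\|^2\big),$$

which is positive for $0<\theta<\pi/2$. By Lemma 2.4 and passage to the limit at the endpoints, $w$ is attainable on $[0,\pi/2]$.

Apply Lemma 2.5 with the rotations $(p,q)\mapsto(\cos\theta\,p+\sin\theta\,q,\,-\sin\theta\,p+\cos\theta\,q)$. We obtain the attainable path

$$\big(x_i+\sin^2\theta\,(y_i-x_i),\ \sin\theta\cos\theta\,(y_i-x_i)\big).$$

It joins $x_i$ to $y_i$ and stays within $\|y_i-x_i\|$ of $x_i$. Concatenations of these paths over finer and finer meshes converge uniformly to $\gamma$. △

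Recall from [7] that a maximal monotone operator $\mathcal M$ generates a continuous nonexpansive semigroup on the closure of its domain. The semigroups of its Yosida approximations converge to it uniformly on compact sets of times and initial points.

**Corollary 3.2 (monotone and subgradient flows).** *Let $\mathcal M$ be maximal monotone on $\mathbb R^n$, and let $K$ be a compact subset of the closure of its domain. The flow of $\dot x\in-\mathcal M(x)$ on $K$ is tracked by a half-space in $\mathbb R^{2n+1}$. If $\mathcal M=\partial\Phi$ for a proper lower semicontinuous convex function $\Phi$, then $\mathbb R^{n+1}$ suffices.*

**Proof.** The first assertion follows from Theorem 3.1. For the second, the flow is a uniform limit of the gradient flows of $\Psi:=\Phi_\delta+\delta\|\cdot\|^2$ as $\delta\downarrow0$, where $\Phi_\delta$ is the Moreau envelope. Since $\nabla\Psi$ is Lipschitz, these flows keep distinct points distinct. By strict convexity they satisfy (2.3) with $g_i=\Psi(w_i(t))$. Apply Lemma 2.4 and Proposition 2.2. △

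The next statement shows the full extent of the degeneracy in [11, Example 4.5].

**Corollary 3.3 (almost constant controls).** *Let $d\ge2n+2$, and let $e$ be the last basis vector of $\mathbb R^d$. Every contractive motion in $\mathbb R^n$ is tracked by polyhedra (1.2) with $m=2$ and linearly independent normals. The controls can be taken arbitrarily close in $C^\infty$ to $u_1=e$, $u_2=-e$, $b_1=b_2=0$.*

**Proof.** Take smooth half-space controls $(u,b)$ in $\mathbb R^{d-1}$ from Theorem 3.1, and put

$$u_{1,2}:=\frac{\eta u\pm e}{\sqrt{1+\eta^2}},\qquad b_1=b_2:=\frac{\eta b}{\sqrt{1+\eta^2}}.$$

On $\mathbb R^{d-1}$ both constraints reduce to $\langle u,z\rangle\le b$, and $u$ is a positive multiple of $u_1+u_2$. The old trajectories therefore solve the new process for every $\eta>0$. Let $\eta\downarrow0$. △

In particular, under the assumptions of this corollary the cost

$$\int_0^T\Big(\max_{x\in K}\|z(t,x)-\gamma(t,x)\|^2+\|\dot u(t)\|^2+\|\dot b(t)\|^2\Big)dt$$

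has infimum zero. The infimum is attained only if $\gamma$ is stationary.

## 4 Sums of Thin Kernels

This section is purely combinatorial. Fix an integer $k\ge1$ and put

$$q:=\lceil\sqrt k\,\rceil,\qquad r_k:=\max\{k,\,2k-2q\},\qquad\Lambda:=40k^2(2k)^k.$$

Let $\Omega\subset\mathbb N$ be finite, and let $\binom\Omega k$ be the family of its $k$-element subsets. We write $U<U'$ if every point of $U$ precedes every point of $U'$. Given sets $U_1<\dots<U_k$ of size $v$, the sets $\{i_1,\dots,i_k\}$ with $i_j\in U_j$ form a *grid of side* $v$.

We use two forms of Ramsey's theorem [16], both for a fixed number of colors.

- If the $p$-element subsets of a large set are colored, then some subset of prescribed size is homogeneous: all its $p$-element subsets have the same color.
- If the members of a grid of large side are colored, then some subgrid of prescribed side is monochromatic.

"Large" always refers to a bound depending only on the integer parameters already fixed, and never on the functions involved.

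**Definition 4.1 (thin kernels).** *A* KERNEL *on $\Omega$ is a function $B\colon\Omega\times\binom\Omega k\to[0,\infty)$ with $B(i,S)=0$ whenever $i\in S$. It* VANISHES ON *$W\subset\Omega$ if it is zero on $W\times\binom Wk$. A set is* FULL *for $B$ if $B$ vanishes on none of its $(k+1)$-element subsets. For $L\ge k+1$, the kernel is $L$-*THIN *if it has no full set of size $L$.*

Thinness depends only on the support, and it is preserved under shrinking the support and under limits. By Ramsey's theorem, every large set contains a subset of prescribed size on which a given $L$-thin kernel vanishes. Hence a sum of two $L$-thin kernels is thin with a constant depending only on $L$ and $k$. This fails for arbitrary sums, since a kernel with one nonzero entry is $(k+2)$-thin.

A *scale* on $\Omega$ is a family $g=(g_0,\dots,g_{s-1})$ of positive functions, with $s\le2k$, such that

$$\frac{g_b(j)}{g_a(j)}\ge\Lambda\,\frac{g_b(i)}{g_a(i)}\qquad\text{whenever }a<b\text{ and }i<j.\tag{4.1}$$

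For $P\in\mathbb R^s$ write $P(i):=\langle P,g(i)\rangle$. If $P\ne0$, we say that an index $a$ *leads at* $i$ when

$$2k|P_a|g_a(i)\ge|P_b|g_b(i)\quad\text{for all }b.$$

Since $\Lambda>4k^2$, an index leading at $i$ cannot exceed an index leading at a later point. If $P(i)\ge0$, the largest positive term leads at $i$. If $P(i)\le0$, the negative term of largest modulus leads. So each zero of $P$ has two leading indices, and $P$ has at most $s-1$ zeros.

We say that $P$ *touches* a triple $i^-<i<i^+$ if $P(i)=0$ and $P(i^\pm)\ge0$. For $P\ne0$, these three points then have leading indices whose coefficients have signs $+,-,+$. These indices strictly increase. If $P$ touches $p$ triples, each preceding the next, it follows that

$$\text{the three indices of the $j$th triple lie in }\big[\,2(j-1),\ s-1-2(p-j)\,\big].\tag{4.2}$$

In particular $s\ge2p+1$.

The next lemma is a variant of the universality theorems in [8, 21]. We include a proof.

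**Lemma 4.2 (existence of scales).** *Let $\mathcal G\subset\mathbb R^\Omega$ be a subspace of dimension at most $2k$. If $\Omega$ is large, then the restriction of $\mathcal G$ to some subset of prescribed size has a basis which is a scale.*

**Proof.** We use induction on $s=\dim\mathcal G$, the case $s=0$ being trivial. Let $[i_1,\dots,i_s]$ be the determinant of a basis evaluated at the indicated points. By Ramsey's theorem we may assume that its sign is constant on increasing tuples. If the sign is zero, the dimension has dropped and induction applies. Otherwise we may take it positive, which settles the case $s=1$.

Let $0\le a\le s-2$. Write an increasing $(s+2)$-tuple as $(\mathbf p,p,i,j,p',\mathbf p')$, where $\mathbf p$ has $a$ entries. Put

$$(x,y):=[\mathbf p,x,y,\mathbf p'],\qquad\chi_a:=\frac{(p,j)\,(i,p')}{(p,i)\,(j,p')}.$$

Color the tuple by $\{a\mid\chi_a\ge\Lambda\}$, and pass to a large homogeneous set.

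We claim that the resulting color contains every $a$. Fix $\mathbf p$ and $\mathbf p'$ at the two ends, and number the remaining points $1,\dots,v$. The form $(x,y)$ is a determinant of planar vectors and is positive for $x<y$. Hence $(x,y)=\rho_x\rho_y(\theta_y-\theta_x)$ with $\rho_x>0$ and $\theta_1<\dots<\theta_v$. Let $\theta_{l+1}-\theta_l$ be the smallest gap. Take $(p,i,j,p')=(l,l+1,v-1,v)$ if $l\le v/2$, and $(1,2,l,l+1)$ otherwise. In both cases $\chi_a\ge v/2-1\ge\Lambda$, which proves the claim.

Now reserve the first points $p_1,\dots,p_{s-1}$ and the last points $p'_1,\dots,p'_{s-1}$. On the points between them define

$$g_a(i):=[p_1,\dots,p_a,i,p'_{a+1},\dots,p'_{s-1}].$$

These functions are positive, and the inequalities $\chi_a\ge\Lambda$ give (4.1). They are linearly independent by the bound on zeros above. △

**Corollary 4.3 (kernels of low rank).** *Every kernel of rank at most $2k$ is thin with a constant depending only on $k$.*

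**Proof.** Inside any large set, apply Lemma 4.2 to the column space to obtain a scale on $3(k+1)$ points. Split these points into consecutive triples, and let $Z$ be the set of middle points. A column indexed by $S\subset Z$ touches $k$ triples, so it is zero there by (4.2). Thus the kernel vanishes on $Z$. △

**Lemma 4.4 (determination by grids).** *Let $\mathcal P$ be a space of functions on $\binom\Omega k$ of dimension at most $\mu$. If $\Omega$ is large, it has a subset $W$ of prescribed size such that every member of $\mathcal P$ that is zero on a grid of side $\mu+1$ in $W$ is zero on $\binom Wk$.*

**Proof.** For a grid of side $v\le\mu+2$, consider the span of its evaluation functionals on $\mathcal P$. By Ramsey's theorem we may assume that the dimension of this span depends only on $v$. For some $v\le\mu+1$, sides $v$ and $v+1$ give the same dimension.

Number the points consecutively, and let $W$ consist of the multiples of $\mu+3$, omitting the last one. For $S=\{i_1<\dots<i_k\}\subset W$, let $V(S)$ be the span for the grid with sides $\{i_j,\dots,i_j+v-1\}$. Shifting one side by one place does not change the span, because both grids lie in a grid of side $v+1$. Thus $V(S)$ is unchanged when a point of $S$ moves to an unoccupied neighboring point of $W$.

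Such moves connect all sets $S$. So $V(S)$ is a fixed space, and it contains all evaluations on $\binom Wk$. By equality of dimensions, the evaluations on any grid of side $v$ in $W$ span it. △

We now show that thinness survives arbitrary sums inside certain linear spaces. We identify $\mathcal P\otimes\mathcal P'$ with the matrices whose columns lie in $\mathcal P$ and whose rows lie in $\mathcal P'$.

**Theorem 4.5 (sums of thin kernels).** *For all $L$ and $\mu$ there is $L^+=L^+(L,\mu,k)\ge L$ with the following property. Let $\mathcal G\subset\mathcal P\subset\mathbb R^\Omega$ and $\mathcal F\subset\mathcal P'\subset\mathbb R^{\binom\Omega k}$ be subspaces with*

$$\dim\mathcal G,\ \dim\mathcal F\le r_k,\qquad\dim\mathcal P,\ \dim\mathcal P'\le\mu.$$

*Then every finite sum of $L$-thin kernels, each belonging to*

$$\mathbb R^\Omega\otimes\mathcal F+\mathcal G\otimes\mathbb R^{\binom\Omega k}+\mathcal P\otimes\mathcal P',\tag{4.3}$$

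*is $L^+$-thin.*

**Proof.** Suppose that a large set is full for the sum. We take this set as $\Omega$ and restrict all spaces to it. We shall pass to large subsets several more times, and these remain full. By Lemmas 4.2 and 4.4, the latter used also with $k=1$, we may assume that:

- $\mathcal G$ has a basis $g=(g_0,\dots,g_{s-1})$ which is a scale;
- no nonzero member of $\mathcal P$ has $\mu+1$ zeros;
- no nonzero member of $\mathcal P'$ is zero on a grid of side $\mu+1$.

Let $f(S)$ be the vector of values at $S$ of a basis of $\mathcal F$.

*Step 1: the form of a summand.* Each summand $B$ vanishes on some set $W$ with $|W|\ge k(\mu+1)$. Modulo the first two terms of (4.3), $B$ defines an element of $(\mathcal P/\mathcal G)\otimes(\mathcal P'/\mathcal F)$. Restriction to $W$ is injective on $\mathcal P$ and $\mathcal P'$, so this element is zero. Hence

$$B(i,S)=\langle\alpha(i),f(S)\rangle+\langle g(i),\beta(S)\rangle\tag{4.4}$$

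for some $\alpha$ and $\beta$. The sum has the same form. If $r_k=k$, its rank is at most $2k$, contrary to Corollary 4.3. So assume from now on that $r_k=2k-2q>k$.

For any vanishing set $W$ as above, the vectors $f(S)$ with $S\subset W$ span $\mathbb R^{\dim\mathcal F}$. By (4.4) there is therefore a matrix $M_W$ with $\alpha=M_W^\top g$ on $W$. Thus

$$B(i,S)=\big\langle g(i),\,M_Wf(S)+\beta(S)\big\rangle\qquad\text{for }i\in W\text{ and all }S.\tag{4.5}$$

The main task is to show that $M_W$ does not change between well separated vanishing sets.

*Step 2: jumps.* Fix a large $w$, with $\Omega$ large in terms of $w$. We say that two $w$-element sets $W<W'$ *carry a jump* if there is a matrix $M\ne0$ such that for every $k$-element set $S\subset W\cup W'$ we can write $Mf(S)=P'-P$, where

$$P\ge0\text{ on }W,\quad P=0\text{ on }S\cap W,\qquad P'\ge0\text{ on }W',\quad P'=0\text{ on }S\cap W'.\tag{4.6}$$

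By Ramsey's theorem we may assume that all such pairs carry a jump or that none does. We suppose that all do, and reach a contradiction in Step 3.

Choose a grid with large sides $U_1<\dots<U_k$. Require that each of its points $i$ has neighbors $i^-<i<i^+$ in $\Omega$, and that these triples are disjoint. For $1\le p<k$, choose a pair $W<W'$ such that $W$ contains the triples of $U_1,\dots,U_p$ and $W'$ contains the others. This is possible if $w$ is large and enough points are left at both ends of $\Omega$. Let $M_p$ be a jump carried by this pair.

The function $M_pf$ is not identically zero on any subgrid of side $\mu+1$. After passing to a subgrid, we therefore have $M_pf(S)\ne0$ for all $p$ and $S$.

Fix $S=\{i_1<\dots<i_k\}$ in the grid. Call $j$ *visible* if, for some $p$, the vector $J:=M_pf(S)$ has three nonzero coordinates such that any two of their indices $a<b$ satisfy

$$\frac1{6k}\,\frac{g_b(i_j^-)}{g_a(i_j^-)}\le\frac{|J_a|}{|J_b|}\le6k\,\frac{g_b(i_j^+)}{g_a(i_j^+)}.\tag{4.7}$$

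We claim that *if $j<j'<j+q$, then $j$ or $j'$ is visible.*

Take $p=j$ and write $J=P'-P$ as in (4.6). If $P\ne0$, choose its three leading indices at the triple of $i_j$. By the definition of a leading index, $j$ is visible provided that $|P'_a|\le|P_a|/2$ for all three of them. The analogous statement holds for $P'$ and $j'$. This proves the claim when $P=0$ or $P'=0$.

Suppose that both are nonzero and that neither $j$ nor $j'$ is visible. Then one of the indices $a$ chosen for $P$ and one of the indices $b$ chosen for $P'$ satisfy

$$|P'_a|>|P_a|/2,\qquad|P_b|>|P'_b|/2.\tag{4.8}$$

Here $a$ leads for $P$ at some point $i$, and $b$ leads for $P'$ at some point $i'>i$. By (4.2) and $s\le2k-2q$,

$$b\le s-1-2(k-j')\le2(j'-q)-1<2(j-1)\le a.$$

Using (4.1), we obtain

$$|P_b|\,|P'_a|\le4k^2\,\frac{g_a(i)\,g_b(i')}{g_b(i)\,g_a(i')}\,|P_a|\,|P'_b|\le\frac{4k^2}\Lambda\,|P_a|\,|P'_b|.$$

This contradicts (4.8) and proves the claim. It follows that at most $\lceil k/q\rceil\le q$ indices are invisible.

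*Step 3: each visible index uses two dimensions of $\mathcal F$.* Pass to a subgrid on which $h:=k-q$ fixed indices $j$ are visible, with fixed choices of $p$ and of the three coordinates. Each such $j$ gives three members of $\mathcal F$ with no zeros on the grid.

By (4.1) and (4.7), the modulus of the ratio of any two of them is strictly monotone in $i_j$. Whenever $i_j$ changes, this modulus changes by a factor of at least

$$\Lambda/(36k^2)>(2k)^k,$$

regardless of how the other points of $S$ change.

Regard these $3h$ functions as distinct vertices. We construct a forest on them with $h$ edges. As long as there are fewer edges, the number of components exceeds $2h\ge\dim\mathcal F$. So representatives of $2h+1$ different components satisfy a nontrivial linear relation. At each $S$, the two terms of largest modulus in this relation differ by a factor of at most $2k$. Pass to a subgrid on which these two terms, in their order, are always the same, and join the two functions by an edge. The modulus of their ratio varies by a factor of at most $2k$ on this subgrid.

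Now add a vertex for each of the $h$ indices $j$, and join it to its three functions. The resulting graph has $4h$ vertices and $4h$ edges, so it contains a cycle. This cycle passes through at least one added vertex.

The product of the ratios of consecutive functions around the cycle is identically one. For each added vertex $j$ on the cycle, move $i_j$ in the direction that increases the modulus of the corresponding ratio. Each such modulus grows by more than $(2k)^k$. The other ratios, at most $k$ in number, together decrease in modulus by at most $(2k)^k$. This is a contradiction. Hence no pair carries a jump.

*Step 4: isolated points.* Fix a large $v$; we may require $w\ge3v$ in Step 2. We say that a $(2v+1)$-element set with median $j$ *carries a spike* if some nonzero $\varphi\in\mathcal F$ is nonnegative on its $k$-element subsets and zero on those containing $j$. Again we may assume that all such sets carry a spike or that none does.

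Suppose that all do. Choose a $v$-element set $U$ far from the ends of $\Omega$. For each $j\in U$, extend $U$ to a $(2v+1)$-element set with median $j$, and take a corresponding function $\varphi_j$. Then $(j,S)\mapsto\varphi_j(S)$ is a kernel on $U$ of rank at most $2k$. By Corollary 4.3 it vanishes on a set of size $k(\mu+1)$. This forces some $\varphi_j$ to be zero, a contradiction. Hence there are no spikes.

*Step 5: conclusion.* Split $\Omega$ into three large consecutive parts. A summand $B$ vanishes on $w$-element sets $W$ and $W'$ in the first and the last part. By (4.5) and the absence of jumps, $M_W=M_{W'}=:M$. Replace $(\alpha,\beta)$ by $(\alpha-M^\top g,\ \beta+Mf)$. Then (4.4) still holds, and $\alpha=0$ on $W\cup W'$.

Let $V\subset W$ and $V'\subset W'$ each consist of the middle points of $v$ successive triples. Let $j$ lie in the middle part of $\Omega$, and let $S\subset V\cup\{j\}\cup V'$. The function $\langle g,\beta(S)\rangle$ touches at least $k-1$ triples. Since $s\le2k-2$, we get $\beta(S)=0$ from (4.2). So $\langle\alpha(j),f(S)\rangle=B(j,S)$ for all these $S$, and the absence of spikes gives $\alpha(j)=0$.

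Thus on the middle part all columns of every summand belong to $\mathcal G$. The sum has rank at most $2k$ there, contrary to Corollary 4.3. △

## 5 Necessity of Doubling the Dimension

Throughout this section we let $n\ge3$ and put

$$k:=\lfloor(n-1)/2\rfloor,\qquad d:=n+r_k.$$

We have $r_k\ge1$ and $r_k>n-\sqrt{2n}-4$. Hence the following theorem implies the lower bound in (1.3).

**Theorem 5.1 (a monotone flow that cannot be tracked).** *Let $n\ge3$. There is a $C^\infty$, globally Lipschitz and strongly monotone map $V\colon\mathbb R^n\to\mathbb R^n$ such that, for every $T>0$, the flow of $\dot x=-V(x)$ on $[0,T]\times\mathbb B$ is not tracked in any dimension up to $n+r_k$.*

We first construct two rigid bodies whose relative motion produces a kernel with a large full set. Fix $\Omega=\{1,\dots,\ell\}$, where the large number $\ell$ will be chosen last. Let $\Sigma$ be a skew-symmetric $n\times n$ matrix that is invertible on $\mathbb R^{2k}$ and zero on its orthogonal complement. Let $e$ be the basis vector with number $2k+1$.

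For $S\in\binom\Omega k$ write $\prod_{j\in S}(t-j)^2=\sum_{a=0}^{2k}c_a(S)t^a$. For $i\in\Omega$ and such $S$ put

$$x_i:=(i,i^2,\dots,i^{2k},0,\dots,0),\qquad x_S:=\big(\Sigma|_{\mathbb R^{2k}}\big)^{-1}\big(c_1(S),\dots,c_{2k}(S)\big)-c_0(S)e.$$

Then

$$\langle\Sigma x_S+e,\ x_i-x_S\rangle=\prod_{j\in S}(i-j)^2.\tag{5.1}$$

Let $X$ index the points $x_i$ together with the vertices of a fixed $n$-simplex translated by $Re$. Let $Y$ index the points $x_S$ together with the vertices of the same simplex translated by $-Re$. On $I:=X\sqcup Y$ define

$$v_i:=0\ \ (i\in X),\qquad v_i:=-\Sigma x_i-e\ \ (i\in Y),\qquad Q_{ij}:=\langle v_i-v_j,\,x_i-x_j\rangle.$$

The matrix $Q$ is zero on $X\times X$ and $Y\times Y$. On $\Omega\times\binom\Omega k$ it is given by (5.1). Its other entries on $X\times Y$ are positive when $R$ is large, because $\Sigma e=0$.

By *bars* we mean the pairs in $X\times X$ and $Y\times Y$, together with the pairs $(i,S)$ and $(S,i)$ with $i\in S$. Let $\mathcal Z$ be the cone of symmetric $I\times I$ matrices with nonnegative entries that vanish on the bars. The $\Omega\times\binom\Omega k$ block of a matrix in $\mathcal Z$ is a kernel. We call the matrix $L$-thin if this kernel is $L$-thin. Note that $Q\in\mathcal Z$ and that **$Q$ is not $\ell$-thin**.

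Let $\mathrm{Aff}\subset\mathbb R^I$ be the space of affine functions of the points $x_i$, $i\in I$. Its restrictions to $X$ and to $Y$ both have dimension $n+1$. For a subspace $E\subset\mathbb R^I$ put

$$\mathcal K(E):=\{\Delta\in\mathcal Z\mid\xi^\top\Delta\xi\ge0\ \text{ for all }\xi\perp E\}.$$

Below, $L^+$ is taken from Theorem 4.5 with $\mu=d+1$. It does not depend on $\ell$.

**Lemma 5.2 (averaging at a fixed subspace).** *Let $E\supset\mathrm{Aff}$ and $\dim E\le d+1$. Then all sums and integrals of $L$-thin matrices from $\mathcal Z\cap\operatorname{span}\mathcal K(E)$ are $L^+$-thin.*

**Proof.** Put

$$\mathcal P:=E|_X,\quad\mathcal P':=E|_Y,\quad\mathcal F:=\{\varphi|_Y\mid\varphi\in E,\ \varphi|_X=0\},\quad\mathcal G:=\{\varphi|_X\mid\varphi\in E,\ \varphi|_Y=0\}.$$

Since $\mathcal P$ and $\mathcal P'$ have dimension at least $n+1$,

$$\dim\mathcal F,\ \dim\mathcal G\le d-n=r_k.\tag{5.2}$$

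Take $\Delta\in\mathcal K(E)$ and a vector $\xi\perp E$ supported in $X$. Then $\xi^\top\Delta\xi=0$, so semidefiniteness on $E^\perp$ gives $\Delta\xi\in E$. This vector is zero on $X$, and hence $(\Delta\xi)|_Y\in\mathcal F$. The same argument applies with $X$ and $Y$ interchanged.

Let $B$ be the $X\times Y$ block of $\Delta$. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $\mathcal P$ and $\mathcal P'$. Write

$$B=(\mathrm{Id}-\Pi)B+\Pi B(\mathrm{Id}-\Pi')+\Pi B\Pi'.$$

The first term has rows in $\mathcal F$, the second has columns in $\mathcal G$, and the third lies in $\mathcal P\otimes\mathcal P'$. So the kernels of all matrices in $\mathcal Z\cap\operatorname{span}\mathcal K(E)$ lie in one space of the form (4.3), and Theorem 4.5 applies to finite sums. The support of an integral is contained in the support of a finite sum of values of the integrand. △

Next we set up the scaling limits. For a swept path in $\mathbb R^d$ indexed by $I$, let $G$ be the Gram matrix of the points relative to their barycenter. It is positive semidefinite of rank at most $d$. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$. We have $G=-\Pi_0D\Pi_0$, where $\Pi_0$ is the projection onto $\mathbf 1^\perp$. The rows of the matrix $A$ from (2.1) belong to $\mathbb R\mathbf 1+\operatorname{range}G$.

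We measure time by the *clock* $\theta$, defined as the total decrease of $\sum_{i,j}D_{ij}$ since the start. Since all entries of $D$ are nonincreasing, $D$ and $G$ are functions of the clock. They are 1-Lipschitz in the operator norm, and so are the eigenvalues. For clock values $s\le t$ put $\Delta(s,t):=D(s)-D(t)$. Then

$$\xi^\top\Delta(s,t)\xi=\xi^\top\big(G(t)-G(s)\big)\xi\ge-\xi^\top G(s)\xi\qquad\text{for }\xi\perp\mathbf 1.\tag{5.3}$$

**Definition 5.3 (admissible sequences).** *A sequence of swept paths $z^\nu$ in $\mathbb R^d$, each with clock range $[0,1]$, is* ADMISSIBLE *if:*

*(a) for some $\rho_\nu\to\infty$, the matrices $G^\nu(0)/\rho_\nu$ converge to the centered Gram matrix of $(x_i)_{i\in I}$;*

*(b) the sum $\eta_\nu$ of the entries of $\Delta^\nu(0,1)$ on the bars tends to zero.*

We pass to subsequences without further notice. In this way $\Delta^\nu(s,t)$ converges uniformly to a Lipschitz function $\Delta(s,t)$ with values in $\mathcal Z$. Each eigenvalue either converges uniformly or tends uniformly to infinity. We call the number $\kappa$ of diverging eigenvalues the *order* of the sequence, so that $n\le\kappa\le d$. Put

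$$\lambda(\theta):=\lim_\nu\lambda^\nu_{\kappa+1}(\theta).$$

Two subspaces are attached to an admissible sequence. The first is

$$E:=\lim_\nu\big(\mathbb R\mathbf 1+\operatorname{range}G^\nu(0)\big).$$

By (5.3), $\Delta(0,\theta)\in\mathcal K(E)$ for all $\theta$. Hence the derivative $\dot\Delta$ of $\Delta(0,\cdot)$ satisfies

$$\dot\Delta(\theta)\in\mathcal Z\cap\operatorname{span}\mathcal K(E)\quad\text{a.e.}\tag{5.4}$$

For the second, let $F^\nu(\theta)$ be spanned by $\mathbf 1$ and the top $\kappa$ eigenvectors of $G^\nu(\theta)$. A unit vector $\xi\perp F^\nu(0)$ satisfies $\|G^\nu(\theta)\xi\|\le\lambda^\nu_{\kappa+1}(0)+1$, which is bounded. Therefore $F^\nu(\theta)$ converges uniformly to a subspace $F$ independent of $\theta$. The same bound and (a) give $\mathrm{Aff}\subset F\subset E$. So Lemma 5.2 applies to both $E$ and $F$.

Finally, let $J_\nu\subset[0,1]$ be clock intervals on which the increments on the bars are $o(|J_\nu|)$. Restrict $z^\nu$ to $J_\nu$ and multiply it by $|J_\nu|^{-1/2}$. This gives another admissible sequence, of order at least $\kappa$, which we call a *zoom*.

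**Proposition 5.4 (thinness at all scales).** *There is $L$ depending only on $n$ such that $\Delta(0,1)$ is $L$-thin for every admissible sequence.*

**Proof.** We use downward induction on the order. Suppose that a constant $L_0$ works for all orders greater than $\kappa$; this is vacuous for $\kappa=d$. Choose $L_1\ge L_0^+$ such that every sum of two kernels of rank at most $2k$ is $L_1$-thin. This is possible by Corollary 4.3. Consider sequences of order $\kappa$.

*Step 1: times at which $\lambda>0$.* Suppose that $\dot\Delta(\theta)$ exists and $\lambda(\theta)>0$. Choose $h_\nu\downarrow0$ so slowly that $\Delta^\nu(\theta,\theta+h_\nu)/h_\nu\to\dot\Delta(\theta)$. The zoom on $[\theta,\theta+h_\nu]$ has order greater than $\kappa$. Hence $\dot\Delta(\theta)$ is $L_0$-thin. In particular, by (5.4) and Lemma 5.2,

$$\lambda>0\ \text{ a.e.}\quad\Longrightarrow\quad\Delta(0,1)\text{ is $L_1$-thin}.\tag{5.5}$$

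*Step 2: if $\lambda(0)=0$, then $\Delta(0,1)$ is $L_1^+$-thin.* Fix an entry with $\Delta_{iS}(0,1)=:4c>0$. It suffices to find an $L_1$-thin member of $\mathcal K(F)$ that is positive at $(i,S)$. Indeed, the support of the kernel of $\Delta(0,1)$ is then covered by a finite sum of such matrices, and Lemma 5.2 applies.

Let $\bar A^\nu$ be the integral of $A^\nu$, in the original time, over the times at which $\lambda^\nu_{\kappa+1}=0$. At those times the rows of $A^\nu$ lie in $F^\nu$. By (2.2), the entries of $A^\nu$ have total integral at most one. So a limit $\bar A$ exists. It is nonnegative, vanishes on the bars, and has rows in $F$.

It follows that $\bar A+\bar A^\top\in\mathcal K(F)$. By (5.2), applied to $F$, both off-diagonal blocks of $\bar A$ have rank at most $r_k\le2k$. Thus $\bar A+\bar A^\top$ is $L_1$-thin. If its $(i,S)$ entry is positive, we are done.

Otherwise, for large $\nu$, the relatively open set $\{\theta\mid\lambda^\nu_{\kappa+1}(\theta)>0\}$ contributes at least $3c$ to $\Delta^\nu_{iS}(0,1)$. Fix $\varepsilon>0$ with $4\sqrt\varepsilon<c$. The eigenvalue is zero at the left end of every component of this set, except possibly at $\theta=0$, where it tends to zero. We can therefore choose finitely many disjoint closed intervals in this set that contribute at least $2c$, and such that the values of the eigenvalue at their left ends sum to at most $\varepsilon$.

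Subdivide each of these intervals as follows. From the current point $s$, go to the first $t>s$ with $\lambda^\nu_{\kappa+1}(t)=\varepsilon(t-s)$, or to the right end if there is no such $t$. The procedure terminates, because the eigenvalue has a positive minimum on the interval. The resulting pieces $J=[s_J,t_J]$ satisfy

$$\lambda^\nu_{\kappa+1}(\theta)\ge\varepsilon(\theta-s_J)\ \text{ on }J,\qquad\sum_J\lambda^\nu_{\kappa+1}(s_J)\le2\varepsilon.\tag{5.6}$$

Discard the pieces with $\lambda^\nu_{\kappa+1}(s_J)>\sqrt\varepsilon\,|J|$. Discard also those whose total increment on the bars exceeds $\sqrt{\eta_\nu}\,|J|$. The discarded length is at most $2\sqrt\varepsilon+\sqrt{\eta_\nu}<c$. Hence some remaining piece $J_\nu$ contributes at least $c|J_\nu|$ to the entry $(i,S)$.

The zoom on these pieces has order $\kappa$. By (5.6), its limiting eigenvalue is at least $\varepsilon\theta$. So its limiting total increment $\Delta^\varepsilon$ is $L_1$-thin by (5.5), and $\Delta^\varepsilon_{iS}\ge c$. Given $\xi\perp F$, apply (5.3) to the projection of $\xi$ onto $F^\nu(s_{J_\nu})^\perp$ and pass to the limit. This gives

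$$\xi^\top\Delta^\varepsilon\xi\ge-\sqrt\varepsilon\,\|\xi\|^2.$$

A cluster point of $\Delta^\varepsilon$ as $\varepsilon\downarrow0$ is the required member of $\mathcal K(F)$.

*Step 3: the general case.* Suppose that $\dot\Delta(\theta)$ exists and $\lambda(\theta)=0$. Apply Step 2 to the zoom on a fixed interval $[\theta,\theta+h]$. It shows that $\Delta(\theta,\theta+h)/h$ is $L_1^+$-thin. Letting $h\downarrow0$, we see that $\dot\Delta(\theta)$ is $L_1^+$-thin.

Together with Step 1, this shows that $\dot\Delta$ is $L_1^+$-thin almost everywhere. By (5.4) and Lemma 5.2, $\Delta(0,1)$ is $(L_1^+)^+$-thin. The induction has $d-n+1$ steps, and none of its constants depends on $\ell$. △

**Proof of Theorem 5.1.** Choose $\ell\ge L$, with $L$ from Proposition 5.4. Since $Q$ has nonnegative entries, the pairs $(x_i,v_i)$ lie in the graph of a maximal monotone operator. Its Yosida approximation with parameter $\delta$ is monotone and Lipschitz, and it takes the value $v_i$ at $x_i+\delta v_i$. Mollify it, add a small positive multiple of the identity, and let $\delta\downarrow0$. We obtain smooth, globally Lipschitz, strongly monotone maps $V^\nu$ and points $x_i^\nu\to x_i$ with $V^\nu(x_i^\nu)\to v_i$. All these points lie in one ball $K$ centered at the origin.

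Suppose that for every $\nu$ the flow of $-V^\nu$ on $K$ is tracked in $\mathbb R^d$ on some time interval. First choose a sufficiently small time $\tau_\nu\downarrow0$ in that interval. Then choose a sufficiently accurate tracking. This gives swept paths starting at $(x_i^\nu)$ for which, in the original time,

$$\frac{D^\nu(0)-D^\nu(\tau_\nu)}{\tau_\nu}\longrightarrow Q.$$

Dilate these paths so that their clock range on $[0,\tau_\nu]$ becomes $[0,1]$. They then form an admissible sequence whose limiting increment is a positive multiple of $Q$. Proposition 5.4 shows that $Q$ is $L$-thin. But $\Omega$ is full for the kernel (5.1), a contradiction.

Hence the flow of some $-V^\nu$ on $K$ is tracked on no time interval. A dilation replaces $K$ by $\mathbb B$. △

The proof uses only the mutual distances of finitely many trajectories. Theorem 5.1 therefore remains true if an arbitrary integrable control $a(t)$ is added to the right-hand side of (1.1). Indeed, subtracting $\int_0^ta(s)\,ds$ from all trajectories gives a swept path with the same distances.

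## 6 Concluding Remarks

When the moving set is allowed to collapse and the ambient dimension is at least $2n+1$, contractivity is the only trace of the normal cone law on limiting motions in $\mathbb R^n$. For large $n$, almost all of the $n+1$ auxiliary dimensions are necessary. This separates general monotone operators from subdifferentials, for which one auxiliary dimension is enough.

We have not determined $d(n)$ exactly. The gap of order $\sqrt n$ in (1.3) comes from the invisible indices in Step 2 of the proof of Theorem 4.5, and our lower bound does not cover $n=2$. It also remains open to describe exactly which monotone evolutions are tracked in a given intermediate dimension.
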